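\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newtheorem{claim}{Claim}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1. }\em}{\smallskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bJ}{\mathbf{J}}

\title{Deterministic Online Matrix-Vector Multiplication\\ over the Integers in $n^{2-2^{-O(\log^* n)}}$ Time per Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

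\begin{document}
\maketitle

\begin{abstract}
In online matrix-vector multiplication, an $n\times n$ matrix is given in advance, and each arriving vector must be multiplied by it before the next one is revealed. Larsen and Williams [SODA'17] solve the problem in $n^2/2^{\Omega(\sqrt{\log n})}$ time per vector. Their algorithm is randomized and amortized, and is specific to the Boolean semiring. For exact products over the integers or over $\F_2$, only polylogarithmic savings have been published, to our knowledge.

We give a deterministic word-RAM data structure for matrices and vectors of $O(\log n)$-bit integers. It takes $n^{2+o(1)}$ preprocessing time and space, and computes each product exactly in $n^{2-2^{-O(\log^* n)}}$ worst-case time. The same bounds follow for the Boolean semiring and for finite fields of polynomial size. The method converts many linear forms in one long vector into slightly more multilinear forms in many short vectors, each of which can be evaluated by one table lookup. The saving in the exponent tends to zero, though very slowly, so the result does not refute the OMV conjecture.
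\end{abstract}

\section{Introduction}

This paper is about the following problem.

\begin{problem}[Online Matrix-Vector Multiplication (OMV)]
An $n\times n$ matrix $M$ is given. Vectors $v_1,\ldots,v_n$ then arrive in turn, and $Mv_i$ must be reported before $v_{i+1}$ arrives.
\end{problem}

In \emph{Boolean} OMV, the entries are bits and the operations are OR and AND. In \emph{integer} OMV, the entries are $O(\log n)$-bit integers and the product must be exact. The integer version contains the Boolean one, and also the version modulo~$2$. Henzinger, Krinninger, Nanongkai and Saranurak~\cite{HKNS15} derived lower bounds for many dynamic problems from the following assumption.

\begin{conjecture}[OMV Conjecture]
No randomized algorithm solves Boolean OMV with bounded error in total time $O(n^{3-\eps})$ for a constant $\eps>0$.
\end{conjecture}

Table lookups in the style of the Four Russians~\cite{ADKF70} give $O(n^2/\log^2 n)$ time per vector over any fixed finite semiring~\cite{Wil07}. Larsen and Williams~\cite{LW17} reached $n^2/2^{\Omega(\sqrt{\log n})}$ amortized randomized time in the Boolean case, by remembering all-zero submatrices found in earlier queries. This does not help with counts or parities. Their cell probe bound for the Boolean problem was later lowered to $\tilde O(n^{3/2})$ by Chakraborty, Kamma and Larsen~\cite{CKL18}, in a model where computation is free.

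Nearby problems have seen much recent progress. Alman and Vassilevska Williams~\cite{AV26} refuted the 3SUM and APSP hypotheses and, for thin hints, the \emph{hinted} OMV conjectures; see also~\cite{ANV26}. Cui, Liu and Woodruff~\cite{CLW26} matched the saving of~\cite{LW17} with a deterministic combinatorial algorithm for \emph{offline} Boolean matrix multiplication. Polynomial savings are known for OMV on matrices of bounded VC-dimension~\cite{ABM25,AASW26}. For general matrices, we know of no published time bound below that of~\cite{LW17}, and of no published superpolylogarithmic saving over $\Z$ or $\F_2$.

\subsection{Our Results}

We work on a word RAM with $\Theta(\log n)$-bit words. Logarithms are in base $2$, $\log^*$ is the iterated logarithm, and $\tilde O$ hides factors polylogarithmic in $n$.

\paragraph{Faster online multiplication over the integers.}
Our main theorem enlarges the saving of~\cite{LW17}, and does so without randomness, amortization or the restriction to the Boolean semiring.

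\begin{theorem}\label{thm:main}
There is a deterministic data structure that preprocesses an $n\times n$ matrix $M$ of $O(\log n)$-bit integers in $n^{2+o(1)}$ time and space. Given any vector $v$ of $O(\log n)$-bit integers, it returns $Mv$ in worst-case time
\[ n^{2-2^{-O(\log^* n)}}. \]
An entry of $M$ can be changed in $n^{o(1)}$ time. The same bounds hold over the Boolean semiring, and over any explicitly given finite field of size $n^{O(1)}$.
\end{theorem}

The saving exceeds $n^{1/\log\log\cdots\log n}$ for any fixed number of logarithms. If the preprocessing is charged to the queries, the same bound holds in the amortized sense after $n^{o(1)}$ vectors. In particular, integer OMV can be solved in total time $n^{3-2^{-O(\log^*n)}}$.

The theorem has three limitations. It does not refute the OMV conjecture. It needs $n^{2+o(1)}$ space, whereas $O(n^2)$ bits suffice in~\cite{LW17}. And its hidden constants are far too large for practical use.

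There is no conflict with known lower bounds. The bound of Clifford, Gr{\o}nlund and Larsen~\cite{CGL15} is nearly quadratic only for fields of exponential size. The trade-offs of~\cite{CKL18} concern structures that store $M$ together with fewer than $n^2$ additional bits.

\paragraph{Thin matrices.}
Theorem~\ref{thm:main} follows from a bound for rectangular matrices.

\begin{theorem}\label{thm:thin}
There is a constant $c$ such that the following holds, with $\gamma=2^{-c\log^*n}$, for every fixed $\eps>0$. An $n\times d$ matrix of $O(\log n)$-bit integers with $d\le n$ can be preprocessed deterministically in $d\,n^{1+o(1)}$ time and space, so that its product with any vector of $O(\log n)$-bit integers takes worst-case time
\[ \tilde O\left(\frac{nd}{\min\{d,n^{\gamma}\}^{1-\eps}}\right). \]
An entry of the matrix can be changed in $n^{o(1)}$ time.
\end{theorem}

For $d\le n^\gamma$ the query time is $\tilde O(nd^{\eps})$, which is close to the time needed to write down the answer.

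\paragraph{Counting queries.}
The graph and 2-CNF queries of~\cite{LW17} become counting queries, with deterministic worst-case guarantees. For example:

\begin{corollary}\label{cor:graph}
After $n^{2+o(1)}$ deterministic preprocessing of an $n$-vertex graph, we can report for any vertex set $S$ how many neighbors each vertex has in $S$, and how many edges lie inside $S$, in $n^{2-2^{-O(\log^*n)}}$ worst-case time. Edges can be inserted and deleted in $n^{o(1)}$ time.
\end{corollary}

Section~\ref{sec:apps} has further applications.

\subsection{Intuition}

A multilinear form in $S$ Boolean vectors of constant length has $2^{\Theta(S)}$ coefficients, but its input is only $O(S)$ bits long. When $S$ is a small multiple of $\log n$, one table lookup evaluates it and replaces polynomially many operations. A matrix row, however, is a form in a \emph{single long} vector $y$. So we want to split long vectors into many short ones, and we do this for many rows at once.

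\begin{enumerate}
\item Index the rows by monomials $X^a$, so that column $J$ becomes a polynomial $g_J(X)$. We need the coefficients of $\sum_J y_Jg_J$. Give each column a set $Z_J$ of variables, with different sets nearly disjoint. Summarize $y$ by a few polynomials $w=\sum_J y_Jb_J$, where $b_J$ is a product of linear factors in the variables of $Z_J$. For each $J$, the ratio $w/b_J$ is a noisy copy of $y_J$.

\item Feed $2q-1$ such copies to the majority polynomial. Because $y_J$ is a \emph{bit}, every term with fewer than $q$ noise factors cancels. We clear the denominators by writing $g_J$ as a sum of multiples of products of the $b_J$'s.

\item A noise factor trades $b_J$ for some $b_{J'}$ with $J'\ne J$, and this lowers the degree in most variables of $Z_J$. After $q$ trades, the noise is confined to an exponentially small fraction of the monomials. We place no rows on those monomials.
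\end{enumerate}

Evaluating on a grid now gives about one multilinear form per row, in $2q-1$ short vectors. For $y$ of length $2^\mu$ the grid has $2^{O(\mu\log q)}$ points. Since only $n$ rows are available, $q$ must be small at first. But $B$ vectors can share the same variables if they use geometrically increasing degrees, and then the grid has only $2^{O(\mu(B+\log q))}$ points. So once we have $B$ vectors, we can split each into about $2^B$ pieces at a cost linear in $B\mu$. The number of vectors grows like a tower, and $O(\log^*n)$ rounds suffice.

Several ingredients are borrowed. The sets $Z_J$ form a Nisan--Wigderson design~\cite{NW94}. The majority polynomial plays the role of the amplifying polynomials of Beigel and Tarui~\cite{BT94}, and the increasing degrees resemble Kronecker substitution. Confining noise to a small subspace is the principle of interference alignment~\cite{CJ08}. We were also guided by the cancellation of cross terms in private information retrieval~\cite{WY07}, in index coding~\cite{LS09} and in the recent integer multiplication algorithm~\cite{Ope26}, and by the tabulation of polynomials in~\cite{KU11}. A recent preprint~\cite{NG26} reports a related advantage of nonlinear gates in computing linear Boolean maps. The proofs below use none of these results as a black box, and do not use fast matrix multiplication.

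\section{Faster Online Multiplication over the Integers}

Fix a prime $P$ and let $\F=\F_P$. A \emph{shape} is a list $\sigma=(D_1,\ldots,D_S)$ of positive integers. A \emph{form} of shape $\sigma$ is a multilinear map $\F^{D_1}\times\cdots\times\F^{D_S}\to\F$, stored as its array of coefficients. A \emph{query} of shape $\sigma$ is an element of $\{0,1\}^{D_1}\times\cdots\times\{0,1\}^{D_S}$, and its \emph{length} is $D_1+\cdots+D_S$. We write $\langle S,\mu\rangle$ for the shape with $S$ entries equal to $2^\mu$.

\begin{definition}
A \emph{conversion} from shape $\sigma$ to shape $\sigma'$, with $N$ inputs and $N'$ outputs, has three parts:
\begin{itemize}
\item an \emph{encoder}, which maps forms $T_1,\ldots,T_N$ of shape $\sigma$ to forms $T'_1,\ldots,T'_{N'}$ of shape $\sigma'$;
\item a \emph{query map}, which does not see the forms, and maps a query $y$ of shape $\sigma$ to queries $y'_1,\ldots,y'_{N'}$ of shape $\sigma'$;
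\item a fixed matrix $Q\in\F^{N\times N'}$, the \emph{decoder}.
\end{itemize}
For all forms and all queries we require $(T_i(y))_{i\le N}=Q\cdot (T'_x(y'_x))_{x\le N'}$.
\end{definition}

The data structure rests on the next lemma, which is proved in Sections~\ref{sec:iterate} and~\ref{sec:split}. Here and below, $C$ is a sufficiently large absolute constant that is a power of two, and an operation in $\F$ counts as one step.

\begin{lemma}\label{lem:full}
Let $\lambda\ge2$ be an integer, let $P>\lambda^C$, and put $\eta=2^{-\log^*\lambda}$. For some $\Lambda=2^{O(\log^*\lambda)}\lambda$, there is a conversion from $\langle1,\lambda\rangle$ to a shape whose queries have length at most $\Lambda$, with
\[ N\le N'\le 2^{\Lambda}\qquad\text{and}\qquad N'\le 2^{\eta\lambda}N. \]
The conversion can be constructed, and its encoder and query map can be run, deterministically in $2^{O(\Lambda)}$ steps. Its decoder can be applied to a vector in $N'\lambda^{O(1)}$ steps.
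\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:thin} and~\ref{thm:main}]
We start with Theorem~\ref{thm:thin}. Write the matrix and the vector as differences of nonnegative ones, and expand both in binary. This reduces the task to $O(\log^2n)$ products of a $0/1$ matrix with a $0/1$ vector. The entries of these products lie in $[0,n]$, so it is enough to compute them modulo a prime $P\in(n,2n]$, which we find with a sieve.

Let $K=2^\lambda$ be the largest power of two not exceeding $\min\{d,n^\gamma\}$. If $\lambda$ is below a suitable constant depending on $\eps$, the naive algorithm meets the bound. Otherwise we use Lemma~\ref{lem:full}, with $\eta\le\eps$ and $P>\lambda^C$. We choose $c$ so large that $\Lambda\le 2^{-\log^*n}\log n$. Then $2^{O(\Lambda)}=n^{o(1)}$, and a converted query fits in one word.

\paragraph{Preprocessing.}
Cut the matrix into blocks of $N$ rows and $K$ columns, padding with zeros. A block is a list of $N$ forms of shape $\langle1,\lambda\rangle$. Encode it, and tabulate each of the $N'$ resulting forms on all of its at most $2^\Lambda$ queries. This takes $n^{o(1)}$ time and space per block. When an entry changes, we rebuild the block that contains it in each of the $O(\log n)$ binary matrices.

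\paragraph{Query answering.}
Cut the vector into pieces of length $K$, and initialize the output to zero. For each piece $y$:
\begin{enumerate}
\item {\bf Convert the query.} Compute $y'_1,\ldots,y'_{N'}$. This is done once and used for all blocks that multiply $y$.
\item {\bf Look up.} For each of these $\lceil n/N\rceil$ blocks, read the $N'$ values $T'_x(y'_x)$ from its tables.
\item {\bf Decode.} For each block, apply $Q$ and add the $N$ results to the output.
\end{enumerate}

Correctness is immediate from the definition of a conversion. One piece costs $n^{o(1)}+\tilde O(nN'/N)=\tilde O(nK^{\eps})$ time, and there are $O(d/K)$ pieces. This proves Theorem~\ref{thm:thin}.

For Theorem~\ref{thm:main}, take $d=n$ and $\eps=1/3$. Since $n^{\gamma/6}$ is superpolylogarithmic, the query time is $O(n^{2-\gamma/2})$. A Boolean product is the support of the integer product. A product over $\F_{p^a}=\F_p[z]/(f)$, where $p^a=n^{O(1)}$, reduces to $a^2=O(\log^2n)$ integer products followed by reductions modulo $p$ and $f$.
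\end{proof}

\subsection{Repeated Splitting}\label{sec:iterate}

We obtain Lemma~\ref{lem:full} by iterating a conversion that splits each of $B$ vectors into $2q$ shorter ones.

\begin{lemma}[Splitting]\label{lem:split}
Let $\mu\ge2$, $B$ and $q$ be positive integers such that $B\le\log\mu$, $q\le\mu/\log\mu$ and $4\mid q$. Let $P>\mu^C$. There is a conversion from $\langle B,\mu\rangle$ to $\langle 2qB,\lceil C\mu/q\rceil\rangle$ with
\[ \log N'\le C\mu(B+\log q)\qquad\text{and}\qquad (1-2^{-\mu})N'\le N\le N'. \]
Its decoder consists of $N$ rows of a Kronecker power of a square matrix of order between $2$ and $\mu^C$. The conversion can be constructed, and its encoder and query map can be run, deterministically in $2^{O(\mu(B+\log q))}$ steps.
\end{lemma}

Conversions can be combined in two ways.

\paragraph{Adding untouched vectors.}
A conversion from $\sigma$ to $\sigma'$ gives one from the concatenated shape $(\sigma,\pi)$ to $(\sigma',\pi)$, with the same $N$, $N'$ and $Q$. Indeed, write each form as $\sum_\rho T_{i,\rho}\cdot\rho$, where $T_{i,\rho}$ has shape $\sigma$ and $\rho$ ranges over the multilinear monomials in the additional vectors. Encode $(T_{i,\rho})_i$ separately for each $\rho$, and let the query map copy the additional vectors. The required identity follows because $Q$ is linear.

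\paragraph{Composition.}
Take conversions from $\sigma$ to $\sigma'$ and from $\sigma'$ to $\sigma''$, with parameters $(N_1,N_1',Q_1)$ and $(N_2,N'_2,Q_2)$. Arrange $N_1N_2$ forms in an array $T_{i_1,i_2}$. For each $i_2$, the first encoder produces forms $T'_{x_1,i_2}$. For fixed $x_1$, these are all evaluated at the same query $y'_{x_1}$, so we can apply the second conversion to them. The result is a conversion from $\sigma$ to $\sigma''$ with parameters $(N_1N_2,\,N_1'N_2',\,Q_1\otimes Q_2)$.

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Fix a constant $\mu_0$ such that for all $\mu\ge\mu_0$ we have $\mu/\log\mu\ge2C$, and two applications of the map $t\mapsto 2C\log t+1$ take $\mu$ to at most $\log\mu$.

We start from the shape $\langle1,\lambda\rangle$ and proceed in rounds. Suppose the current shape is $\langle S,\mu\rangle$, where $S$ is a power of two and $\mu\ge\mu_0$. Let $B$ and $q$ be the largest powers of two with
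\[ B\le\min\{S,\log\mu\}\qquad\text{and}\qquad q\le\min\{2C\cdot4^B,\ \mu/\log\mu\}. \]
Then $B\mid S$ and $q\ge2C$. Divide the $S$ vectors into groups of $B$, and apply Lemma~\ref{lem:split} to one group after another. The new shape is $\langle S',\mu'\rangle$ with $S'=2qS$ and $\mu'=\lceil C\mu/q\rceil$. Hence
\[ S'\ge S,\qquad \mu'\le\mu,\qquad S'\mu'\le4C\cdot S\mu. \]
Since $\log q=O(B)$, the round multiplies the number of outputs by at most $2^{(S/B)\,C\mu(B+\log q)}=2^{O(S\mu)}$.

\paragraph{The number of rounds.}
There are two kinds of rounds.
\begin{itemize}
\item If $q>\mu/(2\log\mu)$, then $\mu'\le2C\log\mu+1$. As $\mu$ never increases, this happens $O(\log^*\lambda)$ times.
\item Otherwise $q=2C\cdot4^B$. Then $4^B\le\mu$, so $2B\le\log\mu$, and the maximality of $B$ forces $B=S$. Thus $S\le\log\lambda$ and $S'\ge4^S$. As $S$ never decreases, this also happens $O(\log^*\lambda)$ times.
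\end{itemize}
So $\mu$ falls below $\mu_0$ within $\tau$ rounds, for some $1\le\tau=O(\log^*\lambda)$. At the start and end of every round, $S\mu\le H:=(4C)^\tau\lambda$.

\paragraph{When to stop.}
Put
\[ \mu^*=\max\left\{\mu_0,\ \left\lceil\log\frac{3\tau(4C)^\tau}{\eta}\right\rceil\right\}=O(\log^*\lambda), \]
and stop at the first shape with $\mu<\mu^*$. If this is the initial shape, use the identity conversion. Lemma~\ref{lem:split} is applied at most $\tau H$ times. Each application has output-to-input ratio at most $(1-2^{-\mu^*})^{-1}\le2^{3\cdot2^{-\mu^*}}$. For the composed conversion we therefore have
\[ \log(N'/N)\le3\tau H2^{-\mu^*}\le\eta\lambda\qquad\text{and}\qquad\log N'=O(\tau H). \]
The final queries have length $S2^\mu\le H2^{\mu^*}$. Both $\log N'$ and this length are thus at most some $\Lambda=2^{O(\log^*\lambda)}\lambda$, and we may take $\Lambda\ge H$.

\paragraph{Running time.}
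Every intermediate shape, including those in the middle of a round, has $2^{O(H)}$ coefficients. So the composed encoder and query map make $2^{O(\Lambda)}$ calls to those of Lemma~\ref{lem:split}, each costing $2^{O(H)}$ steps. The decoder is a set of rows of a Kronecker product of at most $\log N'$ square matrices, each of order at most $\lambda^C$. Applying the factors one at a time, and then selecting the stored list of rows, takes $N'\lambda^{O(1)}$ steps.
\end{proof}

\subsection{Proof of the Splitting Lemma}\label{sec:split}

Write $[t]=\{1,\ldots,t\}$, and set
\[ k=2q-1,\qquad s=4q,\qquad \ell=384\mu,\qquad L_r=9^{r-1}\quad(r\in[B]),\qquad \Delta=sL_B. \]
The hypotheses give $L_B\le\mu^4$ and $\Delta\le4\mu^5\le\mu^C<P$. The query consists of vectors $y^{1},\ldots,y^{B}\in\{0,1\}^{2^\mu}$. We call an index $J\in[2^\mu]$ a \emph{label}. The \emph{individual degree} of a polynomial is its largest degree in a single variable.

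\paragraph{A design.}
Let $A=2^{128}$. The number of words in $[A]^\ell$ that agree with a given word in at least $\ell/64$ positions is at most $2^\ell A^{\ell-\ell/64}=2^{-\ell}A^\ell$. So we can greedily choose a word $c^J\in[A]^\ell$ for each label $J$, such that any two of the words agree in fewer than $\ell/64$ positions.

Introduce $m=A\ell$ variables $X_i$, indexed by $i\in[\ell]\times[A]$, and let $Z_J=\{(t,c^J_t):t\in[\ell]\}$. Then
\begin{equation}\label{eq:design}
|Z_J|=\ell,\qquad |Z_J\cap Z_{J'}|\le\ell/64\quad\text{for }J\ne J'.
\end{equation}
Let $\cP\subset\F[X]$ be the space of polynomials of individual degree less than $\Delta$.

\paragraph{Factoring with few factors.}
Let $\cU_\nu\subset\F[u_1,\ldots,u_\ell]$ be the space of polynomials of individual degree less than $\nu$. For $\theta\in[s]^\ell$, put $b_\theta=\prod_{t=1}^\ell(u_t-\theta_t)$. Let $h=\lfloor\exp(\ell/(2q))\,\ell\ln s\rfloor+1$.

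\begin{claim}\label{cl:factor}
There are sets $\Theta_1,\ldots,\Theta_k\subseteq[s]^\ell$, each of size at most $h$, such that every element of $\cU_s$ is a sum of products
\[ p\cdot b_{\theta^1}\cdots b_{\theta^k},\qquad p\in\cU_{s-k},\quad\theta^j\in\Theta_j. \]
\end{claim}

\begin{proof}
Fix $j\in[k]$ and put $\nu=s-j\ge2q$. For $\theta,\xi\in[\nu+1]^\ell$, say that $\theta$ \emph{covers} $\xi$ if they differ in every coordinate. A uniformly random $\theta$ covers a given $\xi$ with probability $(1+1/\nu)^{-\ell}\ge\exp(-\ell/(2q))$. After $h$ greedy choices of $\theta$, the number of uncovered points is therefore at most $s^\ell\exp(-h\exp(-\ell/(2q)))<1$. Let $\Theta_j$ be the set of choices.

The Lagrange polynomials $\prod_t\prod_{v\in[\nu+1]\setminus\{\xi_t\}}(u_t-v)$, for $\xi\in[\nu+1]^\ell$, span $\cU_{\nu+1}$ because $P>s$. If $\theta$ covers $\xi$, then the polynomial for $\xi$ lies in $b_\theta\,\cU_\nu$. Hence $\cU_{s-j+1}=\sum_{\theta\in\Theta_j}b_\theta\,\cU_{s-j}$. Apply this for $j=1,\ldots,k$ in turn.
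\end{proof}

\paragraph{The majority polynomial.}
Let $\Phi(t_1,\ldots,t_k)=\sum_{\alpha\subseteq[k]}\phi_\alpha\prod_{j\in\alpha}t_j$ be the multilinear integer polynomial that agrees with majority on $\{0,1\}^k$.

\begin{claim}\label{cl:maj}
For each $y\in\{0,1\}$ there are integers $\psi_{y,\alpha}$ such that, as polynomials in indeterminates $b_j$ and $z_j$,
\[
\sum_{\alpha\subseteq[k]}\phi_\alpha\prod_{j\in\alpha}(yb_j+z_j)\prod_{j\notin\alpha}b_j
= y\prod_{j=1}^k b_j+\sum_{|\alpha|\ge q}\psi_{y,\alpha}\prod_{j\in\alpha}z_j\prod_{j\notin\alpha}b_j .
\]
\end{claim}

\begin{proof}
Expand $\Phi(y+z_1,\ldots,y+z_k)-y=\sum_\alpha\psi_{y,\alpha}\prod_{j\in\alpha}z_j$. Setting $z_j=1-2y$ for $j\in\alpha$, and $z_j=0$ otherwise, flips the inputs in $\alpha$. When $|\alpha|<q$ this leaves the majority equal to $y$. By induction on $|\alpha|$, we get $\psi_{y,\alpha}=0$ whenever $|\alpha|<q$. Now replace $z_j$ by $z_j/b_j$ and multiply by $\prod_jb_j$.
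\end{proof}

\paragraph{Noisy and clean monomials.}
For $r\in[B]$, call an integer $e\ge0$ \emph{$r$-low} if
\[ e<\Delta\qquad\text{and}\qquad (e\bmod sL_r)<(s-q/4)L_r. \]
A monomial $X^a$, of any degree, is \emph{noisy} if there are $r$ and $J$ such that $a_i$ is $r$-low for all but at most $\ell/32$ indices $i\in Z_J$. Let $\cN\subset\F[X]$ be the span of the noisy monomials. A monomial in $\cP$ that is not noisy is \emph{clean}. Set $N'=\Delta^m$, and let $N$ be the number of clean monomials. Note that $\log N'=O(\mu(B+\log q))$.

In a uniformly random monomial of $\cP$, the exponents are independent. Each fails to be $r$-low with probability exactly $1/16$, because $sL_r$ divides $\Delta$. For fixed $r$ and $J$, the Chernoff bound shows that at most $\ell/32$ exponents in $Z_J$ fail with probability at most $\exp(-\ell/128)=\exp(-3\mu)$. A union bound gives
\[ 1-N/N'\le B\,2^\mu\exp(-3\mu)\le2^{-\mu}. \]
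We index the $N$ input forms by the clean monomials, writing $T_a$ for the form attached to $X^a$.

\paragraph{Removing one query vector.}
For a polynomial $p$ in $u_1,\ldots,u_\ell$, let $p^{r,J}$ be the result of substituting $X_{(t,c^J_t)}^{L_r}$ for each $u_t$. Given the query, define the integer polynomials
\begin{equation}\label{eq:w}
w^r_{j,\theta}(X)=\sum_J y^r_J\,b_\theta^{r,J}\qquad(r\in[B],\ j\in[k],\ \theta\in\Theta_j).
\end{equation}
Each has individual degree at most $L_r$.

Introduce a formal symbol $W^r_{j,\theta}$ for each of them. An \emph{expression} is a sum $G=\sum_\omega g_\omega\,\omega$ with coefficients $g_\omega\in\cP$. Here $\omega$ ranges over products of symbols that contain at most one symbol for each pair $(r,j)$. We write $G[y]\in\F[X]$ for the result of replacing every $W^r_{j,\theta}$ by $w^r_{j,\theta}$.

\begin{claim}\label{cl:one}
For all $r$, $J$ and $g\in\cP$, there is an expression $\Gamma_{r,J}(g)$, involving only symbols with superscript $r$, with the following property. For every query $y$, and every $f\in\F[X]$ of individual degree at most $qL_r/4$,
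\[ f\cdot\big(\Gamma_{r,J}(g)[y]-y^r_J\,g\big)\in\cN. \]
\end{claim}

\begin{proof}
By linearity we may assume that $g=X^a$. For $i\in Z_J$, write
\[ a_i=\kappa_i\,sL_r+e_iL_r+\rho_i,\qquad 0\le e_i<s,\quad0\le\rho_i<L_r. \]
Since $a_i<\Delta$ and $sL_r\mid\Delta$, we have $(\kappa_i+1)sL_r\le\Delta$. Let $a'_i=a_i-e_iL_r$ for $i\in Z_J$, and $a'_i=a_i$ for all other $i$. Then $X^a$ is $X^{a'}$ times the image of a monomial of $\cU_s$ under the substitution. By Claim~\ref{cl:factor}, $X^a$ is a sum of terms
\[ X^{a'}p^{r,J}\prod_{j=1}^kb_{\theta^j}^{r,J},\qquad p\in\cU_{s-k},\quad \theta^j\in\Theta_j. \]
Define $\Gamma_{r,J}(g)$ by replacing each such term with
\[ X^{a'}p^{r,J}\sum_{\alpha\subseteq[k]}\phi_\alpha\prod_{j\in\alpha}W^r_{j,\theta^j}\prod_{j\notin\alpha}b_{\theta^j}^{r,J}. \]
In the coefficients, the degree of $X_i$ for $i\in Z_J$ is at most $a_i'+(s-1)L_r<(\kappa_i+1)sL_r\le\Delta$. So the coefficients lie in $\cP$.

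By~\eqref{eq:w}, we have $w^r_{j,\theta^j}=y^r_J\,b^{r,J}_{\theta^j}+\sum_{J'\ne J}y^r_{J'}\,b^{r,J'}_{\theta^j}$. Claim~\ref{cl:maj} now shows that $f\cdot(\Gamma_{r,J}(g)[y]-y^r_Jg)$ is a linear combination of polynomials
\begin{equation}\label{eq:noise}
f\cdot X^{a'}p^{r,J}\prod_{j\notin\alpha}b_{\theta^j}^{r,J}\prod_{j\in\alpha}b_{\theta^j}^{r,J_j},
\qquad |\alpha|\ge q,\quad J_j\ne J\text{ for all }j\in\alpha.
\end{equation}

Fix one of them. For $i\in Z_J$, let $n_i$ be the number of $j\in\alpha$ with $i\in Z_{J_j}$. By~\eqref{eq:design}, $\sum_{i\in Z_J}n_i\le|\alpha|\ell/64$. Hence all but at most $\ell/32$ indices $i\in Z_J$ have $n_i\le|\alpha|/2$. For such an $i$, the exponent of $X_i$ in any monomial of~\eqref{eq:noise} is at least $\kappa_isL_r$ and at most
\[
\frac{qL_r}{4}+\kappa_isL_r+\rho_i+\Big((s-k-1)+(k-|\alpha|)+\frac{|\alpha|}{2}\Big)L_r
<\kappa_isL_r+\Big(s-\frac q4\Big)L_r,
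\]
where we used $\rho_i<L_r$ and $|\alpha|\ge q$. This exponent is $r$-low. Thus every monomial of~\eqref{eq:noise} is noisy.
\end{proof}

\paragraph{Removing all query vectors.}
For a tuple of labels $\bJ=(J_1,\ldots,J_B)$, let $T_a(\bJ)$ be the coefficient of $y^1_{J_1}\cdots y^B_{J_B}$ in $T_a$. Define expressions $G_{\bJ,0},\ldots,G_{\bJ,B}$ as follows. Start with
\[ G_{\bJ,0}=\sum_{X^a\text{ clean}}T_a(\bJ)\,X^a. \]
If $G_{\bJ,r-1}=\sum_\omega g_\omega\,\omega$, put $G_{\bJ,r}=\sum_\omega\Gamma_{r,J_r}(g_\omega)\,\omega$.

Every $\omega$ occurring in $G_{\bJ,r-1}$ involves only superscripts below $r$. So $\omega[y]$ has individual degree at most
\[ k(L_1+\cdots+L_{r-1})\le 2q\cdot L_r/8=qL_r/4. \]
Claim~\ref{cl:one} with $f=\omega[y]$ gives $G_{\bJ,r}[y]\equiv y^r_{J_r}\,G_{\bJ,r-1}[y]\pmod{\cN}$. The expression $F=\sum_{\bJ}G_{\bJ,B}$ depends on the forms but not on the query. Chaining the $B$ congruences and summing over $\bJ$, we obtain
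\begin{equation}\label{eq:key}
F[y]\equiv\sum_{X^a\text{ clean}}T_a(y)\,X^a\pmod{\cN}.
\end{equation}

\paragraph{The decoder.}
Index the $N'$ outputs by the points $x\in[\Delta]^m$. Interpolating the values $F[y](x)$ returns the remainder of $F[y]$ modulo the polynomials $\prod_{v\in[\Delta]}(X_i-v)$. On a monomial, this reduction acts on each variable separately, and does not change exponents below $\Delta$. In particular it does not change $r$-low exponents, so it maps $\cN$ into $\cN$.

By~\eqref{eq:key}, the coefficient of a clean monomial $X^a$ in the interpolated polynomial is therefore exactly $T_a(y)$. We let $Q$ consist of the corresponding rows of $(V^{-1})^{\otimes m}$, where $V$ is the Vandermonde matrix of the points $1,\ldots,\Delta$.

\paragraph{The encoder and the query map.}
It remains to write $F[y](x)$ as the value of a form at a Boolean query. Computed over $\Z$, each number $w^r_{j,\theta}(x)$ has absolute value at most $2^\mu\Delta^{\ell L_B}$, so it has $\mu^{O(1)}$ bits. For each pair $(r,j)$, build a Boolean vector consisting of a $1$, followed by the binary digits of the positive and negative parts of the numbers $w^r_{j,\theta}(x)$, $\theta\in\Theta_j$. Since $\log\mu\le\mu/q$, this vector has length
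\[ h\,\mu^{O(1)}=2^{O(\mu/q)}\mu^{O(1)}\le2^{C\mu/q}. \]
Pad it with zeros to length $2^{\lceil C\mu/q\rceil}$. These $kB$ vectors, together with $B$ dummy vectors $(1,0,\ldots,0)$, make up the query $y'_x$. It has $2qB$ vectors, as required.

The constant $1$ and each $w^r_{j,\theta}(x)$ are fixed linear functions of the vector for $(r,j)$. For each pair $(r,j)$, a product $\omega$ in $F$ contains either one symbol or no symbol, and we treat the latter case as the factor $1$. Evaluate the coefficients of $F$ at $x$, substitute the linear functions, and multiply by the first coordinates of the dummy vectors. This gives a form $T'_x$, independent of the query, with $T'_x(y'_x)=F[y](x)$.

\paragraph{Running time.}
The greedy choices take $A^{O(\ell)}$ and $s^{O(\ell)}$ steps. The space $\cP$ has dimension $N'$. The number of products $\omega$ is at most $(h+1)^{kB}=2^{O(B\mu)}$, and the input and output forms have $2^{O(B\mu)}$ coefficients. The representations in Claim~\ref{cl:factor} can be found by Gaussian elimination. Every other step is explicit and takes time polynomial in these quantities. The total is $2^{O(\mu(B+\log q))}$, which completes the proof of Lemma~\ref{lem:split}. \hfill$\Box$

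\subsection{Applications}\label{sec:apps}

We return to the applications considered in~\cite{LW17}. All bounds below are deterministic and worst-case.

\paragraph{Graph queries.}\mbox{}

\begin{reminder}{Corollary~\ref{cor:graph}}
After $n^{2+o(1)}$ deterministic preprocessing of an $n$-vertex graph, we can report for any vertex set $S$ how many neighbors each vertex has in $S$, and how many edges lie inside $S$, in $n^{2-2^{-O(\log^*n)}}$ worst-case time. Edges can be inserted and deleted in $n^{o(1)}$ time.
\end{reminder}

\begin{proof}
Apply Theorem~\ref{thm:main} to the adjacency matrix $M$. If $v$ is the indicator vector of $S$, then $Mv$ lists the neighbor counts and $v^TMv/2$ is the number of edges inside $S$. An edge update changes two entries.
\end{proof}

These counts tell us whether $S$ is independent, dominating or a vertex cover. Taking $S$ to be the neighborhood of a vertex counts the triangles through that vertex.

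\paragraph{Partial matches.}
Two strings over $\Sigma\cup\{\star\}$ \emph{match} if they agree at every position where neither has a $\star$.

\begin{corollary}
Let $|\Sigma|=n^{O(1)}$, $d\le n$, and fix $\eps>0$. After $d\,n^{1+o(1)}$ preprocessing of $n$ strings of length $d$, we can list all of them that match a query string in $\tilde O(nd/\min\{d,n^\gamma\}^{1-\eps})$ time, where $\gamma$ is as in Theorem~\ref{thm:thin}.
\end{corollary}

\begin{proof}
Following Clifford and Clifford~\cite{CC07}, encode $\star$ by $0$ and the symbols by $1,\ldots,|\Sigma|$. Strings $x$ and $z$ match if and only if
\[ \sum_jx_jz_j(x_j-z_j)^2=\sum_j\big(x_j^3z_j-2x_j^2z_j^2+x_jz_j^3\big)=0. \]
Three applications of Theorem~\ref{thm:thin} give this sum for all stored strings $x$.
\end{proof}

\paragraph{Counting violated clauses.}\mbox{}

\begin{corollary}
After $n^{2+o(1)}$ preprocessing of a 2-CNF formula on $n$ variables without repeated clauses, we can count the clauses violated by any assignment in $n^{2-2^{-O(\log^*n)}}$ time.
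\end{corollary}

\begin{proof}
Index the rows and columns of a matrix $M$ by literals. For each clause, put a single $1$ at the position given by its two literals, using the diagonal for unit clauses. If $v$ indicates the false literals, the answer is $v^TMv$.
\end{proof}

\section{Conclusion}

Superpolylogarithmic savings in online matrix-vector multiplication do not depend on the Boolean semiring, on randomness or on amortization. They can be obtained by table lookups, once many rows are encoded together.

The factor $2^{O(\log^*n)}$ enters our exponent because every round of splitting needs fresh rows and increases $S\mu$ by a constant factor. The tower of rounds is forced by the term $\log q$ in Lemma~\ref{lem:split}. Can this term be removed, and does integer OMV have a truly subcubic algorithm?

Our tables are also larger than the matrix by a superpolylogarithmic factor. We do not know whether comparable savings are possible with $O(n^2)$ bits of space, even for $0/1$ matrices.

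\end{document}
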